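# Provably Efficient Off-Policy Actor-Critic with Linear and Nonlinear Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an off-policy actor-critic algorithm, SOF-PAC, that learns from one trajectory of an unknown ergodic behavior policy. Its bias vanishes whenever the critic class contains the action values of the actor's own policies. It needs no Bellman completeness, no model of the emphasis, no importance sampling ratios, and no closeness of the target and behavior policies. Its main component, Stitched Emphasis (STEM), uses a learned score to select which transitions receive an ordinary temporal-difference update. For an arbitrary critic class, linear or nonlinear, the asymptotic error of the critic is at most $2/(1-\gamma)$ times the best uniform approximation error. Coverage affects only the waiting time between updates. We prove a polynomial bound on the global optimality gap for a softmax actor, and an almost sure stationarity guarantee for any smooth actor.

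## 1 Introduction

On-policy actor-critic methods ask little of their function approximator. Linear temporal-difference (TD) learning finds a value estimate whose error is proportional to the best possible error (Tsitsiklis & Van Roy, 1997). A softmax actor with accurate value estimates approaches the optimal return (Agarwal et al., 2021).

Off-policy learning has needed more. Zhang et al. (2020) proved convergence for a two-timescale off-policy actor-critic, COF-PAC, which learns the *emphasis* with a second linear critic. Their guarantee holds up to a bias. They bound this bias when the target policy stays close to the behavior policy and two matrices stay uniformly nonsingular. The bound then contains a ridge term and the error in representing the emphasis. The difficulty is real: the fixed point of gradient TD methods can be arbitrarily inaccurate even when the value function is almost linear (Kolter, 2011).

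Each known remedy has a price. Followon traces multiply importance sampling ratios. Density ratio methods need a class that represents the ratio. Fitted iteration needs Bellman completeness. Tournament methods enumerate the critic class. Recent trajectory-based methods need the values of *all* policies to be linear.

In this paper, we show that the emphasis never has to be represented. STEM joins transitions of the behavior stream into a sequence that the critic class cannot distinguish from a trajectory of the target policy. We assume of the behavior policy only what Zhang et al. (2020) assume. Let $\varepsilon$ be the uniform error with which the critic class approximates the action values. We prove the following.

- After $n$ updates, the critic has error at most $2\varepsilon/(1-\gamma)+O(n^{-1/4})$ (Theorem 3). The return is estimated with error at most $2\varepsilon/(1-\gamma)+O(n^{-1/2})$, and there is an undiscounted analogue (Theorem 2). These bounds contain no coverage coefficient, condition number, or number of states.
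- An update consumes $\tilde O(Ct_{\rm mix})$ steps of the stream. Here $t_{\rm mix}$ is the behavior mixing time and $C$ is a one-step coverage coefficient (Theorem 1).
- A softmax actor becomes globally optimal up to $O(\varepsilon)$ in polynomially many steps (Theorem 4). Any smooth actor becomes stationary up to $O(\sqrt\varepsilon+\varepsilon)$ (Theorem 5).

With $K$ linear features, the critic takes $O(K^2)$ time per step and $O(K^2)$ memory. Estimating the return alone takes $O(K)$.

## 2 Background

For a signed measure $\nu$ and a function $f$, let $\nu(f)\doteq\sum_y\nu(y)f(y)$. If $\nu$ is a distribution, let $\|f\|_\nu^2\doteq\nu(f^2)$. The unit mass at $z$ is $[z]$, and $\tilde O$ hides logarithmic factors. All proofs are in the appendix.

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, and $\mathcal Y\doteq\mathcal S\times\mathcal A$. Its transition kernel is $p$. Its rewards $r(s,a,s')\in[0,1]$ have conditional mean $\tilde r(s,a)$. The discount factor is $\gamma\in[0,1)$, and $H\doteq1/(1-\gamma)$. The learner watches one stream $Y_t=(S_t,A_t)$, with its rewards, generated by a behavior policy $\mu$ from an arbitrary start. It does not know $\mu$.

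**Policy Evaluation:** For a target policy $\pi$, define
$$(P_\pi f)(y)\doteq\sum_{s',a'}p(s'|y)\pi(a'|s')f(s',a').$$
The action value satisfies $q_\pi=\tilde r+\gamma P_\pi q_\pi$ and lies in $[0,H]$. The critic class $\mathcal F$ is any set of functions $\mathcal Y\to[-B,B]$, where $B\ge H$. Its approximation error is
$$\varepsilon(\pi)\doteq\inf_{f\in\mathcal F}\|f-q_\pi\|_\infty .$$
The *linear class* is $\{x(\cdot)^\top w:\|w\|\le B\}$, for features $x(y)\in\mathbb R^K$ with $\|x(y)\|\le1$. The features may be linearly dependent.

**Control:** Let $d_\mu$ be the stationary state distribution of $\mu$. We maximize the excursion objective with unit interest,
$$J(\pi)\doteq\sum_{s,a}d_\mu(s)\pi(a|s)q_\pi(s,a).$$
The emphasis $m_\pi$ is defined by
$$d_\mu(s)m_\pi(s)=\sum_{t\ge0}\gamma^t\Pr(S_t=s\mid S_0\sim d_\mu,\pi).$$

### 2.1 Assumptions

**Assumption 1.** Under $\mu$ the state chain is ergodic, and every action has positive probability in every state.

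The chain $\{Y_t\}$ is then ergodic, with stationary distribution $d(s,a)\doteq d_\mu(s)\mu(a|s)\ge d_{\min}>0$. Let $t_{\rm mix}\ge1$ be a known integer upper bound on its mixing time. From any start, the law of $Y_t$ is within $2^{-\lfloor t/t_{\rm mix}\rfloor}$ of $d$ in total variation (Levin & Peres, 2017, Section 4.5). Following Munos (2003) and Xie & Jiang (2021), define the one-step coverage coefficient
$$C\doteq\max_{y,s',a'}\frac{p(s'|y)}{d(s',a')}\in\Big[1,\frac1{d_{\min}}\Big].$$

We access $\mathcal F$ through online learning. Let $\mathcal G$ be a class of functions with values in $[-1,1]$, and let $\kappa\ge1$. A *$\kappa$-learner* for $\mathcal G$ is a deterministic procedure that is told a number of rounds $n$. In round $j$ it outputs a function $u_j$ with values in $[-1,1]$. It then receives a finitely supported signed measure $\lambda_j$ whose absolute weights sum to at most 1. For every such sequence it guarantees
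$$\sup_{u\in\mathcal G}\sum_{j=1}^n\lambda_j(u-u_j)\le\kappa\sqrt n,\qquad \sum_{j=1}^{n-1}\|u_{j+1}-u_j\|_\infty\le\kappa\sqrt n. \tag{1}$$

**Assumption 2.** We have a $\kappa$-learner for $\mathcal F/B$, called the *value learner*. We also have a $\kappa$-learner, called the *score learner*, for the following functions of $(y,c)\in\mathcal Y\times[-B,B]$:
$$\pm\frac{f(y)}{2B}\quad\text{and}\quad\frac{(c-f(y))^2}{8B^2},\qquad f\in\mathcal F. \tag{2}$$

**Assumption 3** (used only in Theorem 5). The policy $\pi_\theta$ is twice continuously differentiable in $\theta\in\mathbb R^D$. For some $G\ge1$, both $\|\nabla\pi_\theta(a|s)\|$ and $\|\nabla^2\pi_\theta(a|s)\|$ are at most $G\mu(a|s)$ everywhere.

**Remark 1.** Assumptions 1 and 3 correspond to Assumptions 1 and 3 of Zhang et al. (2020). Assumption 2 places no restriction on the MDP, and standard algorithms satisfy it.

**Lemma 1.**

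(a) *For the linear class, projected online gradient ascent satisfies Assumption 2 with $\kappa=1$. It uses $O(K^2)$ memory and $O(K^2)$ time per evaluation or update.*

(b) *For any finite class, exponential weights satisfies Assumption 2 with $\kappa=\sqrt{2\ln(3|\mathcal F|)}$.*

Part (a) is dimension free, so it extends to kernel critics. Part (b), applied to a sup-norm net, covers any bounded Lipschitz-parameterized class, including neural networks. For such classes, the computational cost of our algorithms is that of the two learners.

## 3 Stitched Emphasis Learning

**Motivation:** Let $\nu(s,a)=d_\mu(s)\pi(a|s)$, and let $\bar d_\pi(s,a)=(1-\gamma)m_\pi(s)\nu(s,a)$ be the emphatic distribution. It satisfies the flow equation
$$\bar d_\pi(h)=(1-\gamma)\nu(h)+\gamma\bar d_\pi(P_\pi h)$$
for every function $h$. The stability proof of emphatic TD uses this equation for only one $h$, the squared error of the critic. So any update distribution will do if it satisfies the equation on the functions in (2). Such a distribution may be far from $\bar d_\pi$, and it is much easier to find.

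**Algorithm Design:** An on-policy learner would continue from the successor of its last transition, or restart with probability $1-\gamma$. We call the pair from which it would continue the *request* $U_j$. Waiting for the stream to visit $U_j$ itself takes a time that grows with the state space.

STEM instead keeps a score function and accepts the first pair $Z_j$ whose score is at least that of $U_j$. It then trains the score to be high on requests and low on accepted pairs. By construction the score never wins this game. Since the score learner has low regret, no function in (2) can win it either.

> **Algorithm 1: STEM$(\pi,\sigma,n)$**
>
> **Input:** target policy $\pi$, restart policy $\sigma$, number of updates $n\ge2$. Set $L\doteq t_{\rm mix}\lceil\log_2n\rceil$ and initialize both learners.
>
> **For** $j=1,\dots,n$:
>
> 1. Let $q_j$ be $B$ times the output of the value learner, with $q_0\doteq q_1$. Let $u_j$ be the output of the score learner. The score is $g_j(y)\doteq u_j(y,q_{j-1}(y))$.
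> 2. If $j>1$, then with probability $\gamma$ set $U_j\doteq Z'_{j-1}$. In all other cases, let $L$ steps of the stream pass and set $U_j\doteq(s,a)$, where $s$ is the current state and $a\sim\sigma(\cdot|s)$.
> 3. Starting with the current pair, let $Z_j$ be the first pair of the stream with $g_j(Z_j)\ge g_j(U_j)$.
> 4. Observe its reward $r_j$ and next state $s'_j$. Draw $a'_j\sim\pi(\cdot|s'_j)$. Set $Z'_j\doteq(s'_j,a'_j)$ and $\delta_j\doteq r_j+\gamma q_j(Z'_j)-q_j(Z_j)$.
> 5. Send $\frac{\delta_j}{3B}[Z_j]$ to the value learner. Send $\frac12[(U_j,q_{j-1}(U_j))]-\frac12[(Z_j,q_{j-1}(Z_j))]$ to the score learner.
>
> **Return** $\bar q\doteq\frac1n\sum_jq_j$ and $\hat r\doteq\frac1n\sum_jr_j$.

The actions drawn in steps 2 and 4 are never executed. For the linear class, the value update is projected TD(0) with step size $1/(3\sqrt n)$.

Two details matter. Step 3 accepts a pair before seeing its outcome, so the transitions used for learning are unbiased. The score uses the previous critic, so it is fixed before the request is drawn.

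**Lemma 2.** *Under Assumptions 1 and 2, almost surely, for all $f\in\mathcal F$,*
$$\Big|\sum_{j=1}^n\big(f(U_j)-f(Z_j)\big)\Big|\le4B\kappa\sqrt n, \tag{3}$$
$$\sum_{j=1}^n\Big((q_{j-1}-f)^2(U_j)-(q_{j-1}-f)^2(Z_j)\Big)\le16B^2\kappa\sqrt n. \tag{4}$$

The wait is short because the request is rarely among the very highest-scoring pairs. Let $W_j$ be the number of pairs rejected in round $j$.

**Theorem 1** (Waiting time). *Under Assumptions 1 and 2, for every $j$ and every $\ell\ge1$,*
$$\mathbb E\min\{W_j,\ell\}\le4Ct_{\rm mix}(1+\ln\ell),\qquad \mathbb EW_j\le4Ct_{\rm mix}\Big(1+\ln\frac1{d_{\min}}\Big).$$

The first bound removes even the logarithmic dependence on the state space. Suppose a computation of $M$ rounds is abandoned as soon as some wait reaches $\ell$. By Markov's inequality, this happens with probability at most $4MCt_{\rm mix}(1+\ln\ell)/\ell$. A polynomially large $\ell$ makes this negligible, and the expected number of stream steps is then $\tilde O(MCt_{\rm mix})$. We count steps in this sense below.

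The average accepted reward already estimates the return.

**Theorem 2** (Evaluation of the return). *Let Assumptions 1 and 2 hold and let $\sigma=\pi$.*

(a) *For every $\pi$,*
$$\big(\mathbb E(H\hat r-J(\pi))^2\big)^{1/2}\le H\Big(2\varepsilon(\pi)+\frac{8B\kappa}{\sqrt n}\Big).$$

(b) *Run STEM with $\gamma=1$ and $B\ge1$. Suppose the average reward $\bar r$ of $\pi$ and a differential value $q$ satisfy $q=\tilde r-\bar r+P_\pi q$ and $\|q\|_\infty\le B$. Then*
$$\big(\mathbb E(\hat r-\bar r)^2\big)^{1/2}\le2\inf_{f\in\mathcal F}\|f-q\|_\infty+\frac{8B\kappa}{\sqrt n}.$$

The proof uses (3) and not (4). For the linear class one may therefore drop the value learner and use a linear score, at cost $O(K)$ per step. The next theorem, our central result, uses the quadratic tests.

**Theorem 3** (Accuracy of the critic). *Let Assumptions 1 and 2 hold, and let $\nu(s,a)\doteq d_\mu(s)\sigma(a|s)$. For all policies $\pi$ and $\sigma$,*
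$$\big(\mathbb E\|\bar q-q_\pi\|_\nu^2\big)^{1/2}\le\frac{2\varepsilon(\pi)}{1-\gamma}+\frac{6B\sqrt{\kappa H}}{n^{1/4}}.$$

The squared statistical error decays as $n^{-1/2}$. This is also the rate of the conditioning-free bound for projected *on-policy* TD (Bhandari et al., 2018). Mean-square approximation is enough if one accepts a polynomial factor.

**Proposition 1.** *In the setting of Theorem 3, let $T$ be the number of stream steps consumed, so that $\mathbb ET/n=O(Ct_{\rm mix}\ln(n/d_{\min}))$. Then*
$$\big(\mathbb E\|\bar q-q_\pi\|_\nu^2\big)^{1/2}\le3H\sqrt{\frac{C\,\mathbb ET}{n}}\inf_{f\in\mathcal F}\|f-q_\pi\|_d+8HB\sqrt{\frac{t_{\rm mix}}n}+\frac{6B\sqrt{\kappa H}}{n^{1/4}}.$$

## 4 Stitched Off-Policy Actor-Critic

SOF-PAC makes one actor update per run of STEM. Successive runs use successive parts of the same stream. We analyze two actors.

> **Algorithm 2: SOF-PAC**
>
> *Softmax actor.* Let $\pi_1$ and $\sigma$ be uniform. For $k=1,\dots,N$, obtain $\bar q_k$ from STEM$(\pi_k,\sigma,n)$ and set
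> $$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\beta\bar q_k(s,a)).$$
>
> *Smooth actor.* For $k=1,2,\dots$, run STEM$(\pi_{\theta_k},\pi_{\theta_k},n_k)$. With $s_j$ the state of the request $U_j$, accumulate
> $$\Delta_k\doteq\frac H{n_k}\sum_{j=1}^{n_k}\sum_a\nabla\pi_{\theta_k}(a|s_j)\,q_{j-1}(s_j,a),$$
> and set $\theta_{k+1}\doteq\theta_k+\beta_k\Delta_k$.

With a linear critic, the softmax actor is log-linear and stores $K$ numbers. With a nonlinear critic, it stores the sum of the past critics.

**Theorem 4** (Global optimality of SOF-PAC). *Let Assumptions 1 and 2 hold, and run the softmax actor with $\beta=B^{-1}\sqrt{2\ln|\mathcal A|/N}$. For any policy $\pi^*$, let $C_*\doteq|\mathcal A|\max_s(1-\gamma)m_{\pi^*}(s)$. Then $C_*\le C$, and*
$$\frac1N\sum_{k=1}^N\mathbb E\big[J(\pi^*)-J(\pi_k)\big]\le\frac{4H^2\sqrt{C_*}}{N}\sum_{k=1}^N\mathbb E\,\varepsilon(\pi_k)+HB\sqrt{\frac{2\ln|\mathcal A|}N}+\frac{12B\sqrt{\kappa C_*H^3}}{n^{1/4}}.$$

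The last two terms fall below $\alpha$ within $\tilde O(Ct_{\rm mix}C_*^2H^8B^6\kappa^2/\alpha^6)$ stream steps. For the linear class, the running time is polynomial as well. Only the policies visited by the actor enter the bias.

The next result is the counterpart of Theorem 3 of Zhang et al. (2020), with an explicit bias.

**Theorem 5** (Convergence of SOF-PAC). *Let Assumptions 1–3 hold and let $\bar\varepsilon\doteq\sup_\theta\varepsilon(\pi_\theta)$. Run the smooth actor with deterministic $n_k\to\infty$ and $\beta_k>0$ such that $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$. Then, almost surely,*
$$\liminf_k\|\nabla J(\theta_k)\|\le7GH^{5/2}\sqrt{\bar\varepsilon}+6GH^2\bar\varepsilon .$$
*If moreover $\bar\varepsilon=0$ and $\sum_k\beta_k/\sqrt{n_k}<\infty$, then $\nabla J(\theta_k)\to0$ almost surely.*

The policy gradient is an expectation under the emphatic distribution, and the requests need not follow that distribution. The gradient, however, uses the flow equation only for $h=\nabla_\theta q_{\pi_\theta}$. This function is a limit of difference quotients of action values, so (3) controls it.

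**Limitations:** The coefficient $C$ is moderate when transitions spread out relative to the data. For deterministic dynamics it equals $1/d_{\min}$, and the waiting-time bound then scales with the state space. Theorems 2 and 3 still hold in that case. A factor of order $C$ is needed even for bandits, because an action of probability $1/C$ must be seen at least once. The linear critic costs $O(K^2)$ per step, compared with $O(K)$ for COF-PAC. We do not claim that the exponents in Theorem 4 or the square root in Theorem 5 are optimal.

## 5 Related Work

Gradient TD (Sutton et al., 2009) is stable, but its fixed point has no general accuracy guarantee. Emphatic TD (Sutton et al., 2016) has such a guarantee (Hallak et al., 2016), but its trace can have infinite variance. Truncated traces and multi-step returns (Zhang & Whiteson, 2022; Chen et al., 2022) have finite variance, with bounds that can be exponential in the horizon.

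The closest idea to ours is due to Kolter (2011). He reweights the data so that a matrix inequality on the second moments of the features holds, which controls the error of the TD fixed point. Inequality (4) is an online, nonlinear relative of his condition. What we add is a way to enforce it on every sample path, without biasing the transitions and at polynomial sampling cost.

Another line of work learns the emphasis or the density ratio (Hallak & Mannor, 2017; Liu et al., 2018; Gelada & Bellemare, 2019; Zhang et al., 2020). Uehara et al. (2020) observed that, to estimate the return, the flow equation need only hold on value functions. We use this observation in Theorem 2. Recently, van der Laan & Kallus (2026a,b) removed Bellman completeness under realizability of the occupancy ratio. All these methods need a suitable class of weights. STEM has no such class.

Xie & Jiang (2021) showed that one-step coverage and realizability suffice statistically. For control they need only the optimal action value to be realizable, which is less than we assume. Their method compares all pairs of candidates on i.i.d. data, so its running time is exponential in $K$ for linear classes.

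One-step coverage cannot simply be replaced by a bound on density ratios. Foster et al. (2022) prove a lower bound for independent transitions. Jia et al. (2024) prove one for evaluating a single realizable policy from trajectories. Bounded ratios do suffice for episodic data when the values of *every* Markov policy are linear (Tkachuk et al., 2024), even in polynomial time (Zheng, 2026). Those results assume less coverage than ours and more of the critic.

Fonteneau et al. (2013) assemble artificial trajectories by nearest-neighbor matching, and Mandel et al. (2016) do so by exact matching. Their data requirements grow with the size or covering number of the state space. STEM compares only one scalar. Its balancing argument follows Blackwell (1956) and is related to herding (Welling, 2009). Given Theorem 3, the proof of Theorem 4 is the standard mirror ascent argument (Even-Dar et al., 2009; Agarwal et al., 2021).

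## 6 Conclusion

Selecting transitions with a learned score gives off-policy TD an approximation guarantee of the on-policy kind, for linear and nonlinear critics. The resulting actor-critic has no bias from the emphasis and needs no restriction on the target policy. Two questions remain open: whether Theorem 3 can be achieved with $O(K)$ memory, and what the optimal dependence on accuracy is in Theorem 4.

## A Proofs

### A.1 Proof of Lemma 1

(a) Let $\Phi$ be a feature map of norm at most 1. Start from $\omega_1=0$ and output $u_j=\langle\omega_j,\Phi\rangle$. Let $\omega_{j+1}$ be the projection of $\omega_j+\lambda_j(\Phi)/\sqrt n$ onto the unit ball. With step size $\alpha$ and gradients of norm at most 1, the regret against the unit ball is at most $1/(2\alpha)+\alpha n/2$ (Zinkevich, 2003). Here this equals $\sqrt n$. Each update moves $u_j$ by at most $1/\sqrt n$, so (1) holds with $\kappa=1$.

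For the value learner, take $\Phi=x$. For the score learner, use the Frobenius inner product on matrices and take
$$\Phi(y,c)=\tfrac1{\sqrt2}\big(x(y),\,zz^\top\big),\qquad z=\tfrac1{\sqrt2}\big(c/B,\,x(y)\big).$$
Let $f=x^\top w$ and $v=(1,-w/B)/\sqrt2$, so that $z^\top v=(c-f(y))/(2B)$. The functions in (2) have weights $(\pm w/(\sqrt2B),\,0)$ and $(0,\,vv^\top/\sqrt2)$. Both lie in the unit ball.

(b) Each of the two classes $\mathcal G$ has at most $3|\mathcal F|$ members. Let $\alpha=\kappa/\sqrt n$, and output the mean function under the distribution $\rho_j(u)\propto\exp(\alpha\sum_{i<j}\lambda_i(u))$. For gains in $[-1,1]$, the regret is at most $\ln|\mathcal G|/\alpha+\alpha n/2\le\kappa\sqrt n$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Hoeffding's lemma gives $\mathrm{KL}(\rho_j\|\rho_{j+1})\le\alpha^2/2$. Pinsker's inequality then gives $\|u_{j+1}-u_j\|_\infty\le\|\rho_{j+1}-\rho_j\|_1\le\alpha$. ∎

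### A.2 Proof of Lemma 2

The acceptance set $V_j\doteq\{y:g_j(y)\ge g_j(U_j)\}$ contains $U_j$. By ergodicity, every round therefore ends almost surely. The measure $\lambda_j$ sent to the score learner satisfies
$$\lambda_j(u_j)=\tfrac12\big(g_j(U_j)-g_j(Z_j)\big)\le0 .$$
By (1), $\sum_j\lambda_j(u)\le\kappa\sqrt n$ for every $u$ in (2). The choices $u=\pm f/(2B)$ give (3), and $u=(c-f)^2/(8B^2)$ gives (4). ∎

### A.3 Two auxiliary lemmas

**Lemma 3.** *Let $\chi:\mathcal Y\to[0,M]$. Let $T$ be an integrable stopping time of a filtration with respect to which $\{Y_t\}$ is Markov. Then, from any start,*
$$\Big|\mathbb E\sum_{t<T}\chi(Y_t)-d(\chi)\,\mathbb ET\Big|\le4Mt_{\rm mix}.$$
*In particular, the expected hitting time of a nonempty set $V$ is at most $4t_{\rm mix}/d(V)$.*

*Proof.* Put $h=\sum_{t\ge0}(P_\mu^t\chi-d(\chi))$. The mixing bound gives $\|h\|_\infty\le2Mt_{\rm mix}$, and $h-P_\mu h=\chi-d(\chi)$. Hence $h(Y_t)+\sum_{i<t}(\chi(Y_i)-d(\chi))$ is a martingale with bounded increments. Optional stopping gives the first claim.

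For the second claim, let $\chi$ be the indicator of $V$. Let $T$ be the minimum of the hitting time and a constant, and let the constant tend to infinity. ∎

Let $\mathcal H_j$ be the history of a run up to the acceptance of $Z_j$, before its outcome is seen. Let $\mathcal H_0$ be the history at the start of the run. For the analysis, define $U_{n+1}$ by imagining one more execution of step 2. Recall that $\nu(s,a)=d_\mu(s)\sigma(a|s)$.

**Lemma 4.**

(a) *The functions $q_j$ and $g_{j+1}$ are $\mathcal H_j$-measurable. Given $\mathcal H_j$, the pair $(r_j,Z'_j)$ has the law of one transition from $Z_j$ followed by an action from $\pi$.*

(b) *Let $j\ge1$, and let $h$ be an $\mathcal H_j$-measurable function with values in an interval of length $M$. Then*
$$\big|\mathbb E[h(U_{j+1})\mid\mathcal H_j]-\gamma(P_\pi h)(Z_j)-(1-\gamma)\nu(h)\big|\le(1-\gamma)M/n .$$

(c) *For all $j\ge0$ and $y\in\mathcal Y$, $\Pr(U_{j+1}=y\mid\mathcal H_j)\le C\,d(y)$.*

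*Proof.* (a) The critic $q_j$ depends only on rounds $1,\dots,j-1$. The function $u_{j+1}$ depends only on $U_i$, $Z_i$ and $q_{i-1}$ for $i\le j$. The acceptance time is a stopping time, so the second claim is the strong Markov property.

(b) With probability $\gamma$, the request is $Z'_j$. Otherwise its law is within $2^{-L/t_{\rm mix}}\le1/n$ of $\nu$ in total variation.

(c) In both cases, the state of $U_{j+1}$ is the outcome of a transition that is not part of $\mathcal H_j$. So it equals $s$ with conditional probability at most $\max_yp(s|y)$. This is at most $C\,d(s,a)$ for every $a$. ∎

### A.4 Proof of Theorem 1

Condition on $\mathcal H_{j-1}$, which fixes $g_j$. Define the rank
$$\rho(y)\doteq d(\{y':g_j(y')\ge g_j(y)\}),$$
so that $d(V_j)=\rho(U_j)$. For any $\alpha>0$, the set $\{\rho\le\alpha\}$ has $d$-measure at most $\alpha$. Indeed, if it is nonempty, it is contained in the upper level set of its lowest-scoring element. Lemma 4(c) therefore gives
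$$\Pr(d(V_j)\le\alpha)\le C\alpha .$$

Put $X=4t_{\rm mix}/d(V_j)$ and $A=4Ct_{\rm mix}\ge1$. Then $\Pr(X>z)\le A/z$ for all $z>0$. Given everything observed at the start of the wait, Lemma 3 bounds the conditional mean of $W_j$ by $X$. By Jensen's inequality,
$$\mathbb E\min\{W_j,\ell\}\le\mathbb E\min\{X,\ell\}\le\int_0^\ell\min\{1,A/z\}\,dz\le A(1+\ln\ell).$$
Since $X\le A/d_{\min}$, we also have
$$\mathbb EW_j\le\mathbb EX\le A+\int_A^{A/d_{\min}}\frac Az\,dz=A\Big(1+\ln\frac1{d_{\min}}\Big).\qquad∎$$

### A.5 Proof of Theorem 2

(a) Write $q=q_\pi$ and $J=J(\pi)=\nu(q)$. Set
$$\zeta_j\doteq r_j+q(U_{j+1})-q(Z_j)-(1-\gamma)J .$$
By Lemma 4 and the Bellman equation, $|\mathbb E[\zeta_j|\mathcal H_j]|\le1/n$. Given $\mathcal H_j$, the variable $\zeta_j$ lies in an interval of length at most $2H$, so its conditional variance is at most $H^2$. The centered variables are martingale differences. Hence $\sum_j\zeta_j$ has $L^2$ norm at most $H\sqrt n+1$.

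Summing the definition of $\zeta_j$ gives
$$n\hat r-n(1-\gamma)J=\sum_j\zeta_j+\sum_j\big(q(Z_j)-q(U_j)\big)+q(U_1)-q(U_{n+1}).$$
Approximating $q$ by members of $\mathcal F$ in (3) yields
$$\Big|\sum_j\big(q(Z_j)-q(U_j)\big)\Big|\le2n\varepsilon(\pi)+4B\kappa\sqrt n. \tag{5}$$
The boundary term is at most $H\le B$ in absolute value. The total $L^2$ norm is thus at most $2n\varepsilon(\pi)+7B\kappa\sqrt n$. Multiplying by $H/n$ proves the claim.

(b) Now $\zeta_j\doteq r_j+q(U_{j+1})-q(Z_j)-\bar r$ is a martingale difference whose conditional range has length at most $3B$. So $\sum_j\zeta_j$ has $L^2$ norm at most $\frac32B\sqrt n$. The boundary term is at most $2B$. The same decomposition, divided by $n$, gives the claim. ∎

### A.6 Proof of Theorem 3

Fix $f\in\mathcal F$. Put $e_j=q_j-f$, $\xi=f-q_\pi$, $\chi=(\xi-\gamma P_\pi\xi)^2$ and $\eta=B^2\kappa/\sqrt n$. Note that $|e_j|\le2B$. Define
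$$a=\frac1n\sum_j\mathbb Ee_j(Z_j)^2,\qquad b=\frac1n\sum_j\mathbb Ee_j(Z'_j)^2,$$
$$c=\frac1n\sum_j\mathbb E\|e_j\|_\nu^2,\qquad\varrho^2=\frac1n\sum_j\mathbb E\chi(Z_j).$$

*Step 1: the value learner.* Since $|\delta_j|\le3B$, the regret bound in (1) gives $-\frac1n\sum_j\delta_je_j(Z_j)\le3\eta$. By Lemma 4(a) and the Bellman equation,
$$-\mathbb E[\delta_j|\mathcal H_j]=(e_j-\gamma P_\pi e_j)(Z_j)+(\xi-\gamma P_\pi\xi)(Z_j).$$
Take expectations in the regret bound. Use $2e_j(Z_j)e_j(Z'_j)\le e_j(Z_j)^2+e_j(Z'_j)^2$ for the first term and Cauchy–Schwarz for the second. This gives
$$(2-\gamma)a-\gamma b\le6\eta+2\varrho\sqrt a. \tag{6}$$

*Step 2: the score learner.* We have $|e_{j-1}^2-e_j^2|\le4B\|q_j-q_{j-1}\|_\infty$. By (1), the right-hand sides sum to at most $4n\eta$. Together with (4), this gives
$$\frac1n\sum_j\mathbb Ee_{j-1}(U_j)^2\le a+20\eta. \tag{7}$$
Shifting the index adds one term, which is at most $4B^2$. Therefore $\frac1n\sum_j\mathbb Ee_j(U_{j+1})^2\le a+24\eta$. Lemma 4(b), with $h=e_j^2$ and $M=4B^2$, now gives
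$$\gamma b+(1-\gamma)c\le a+28\eta. \tag{8}$$

*Step 3: combining the two.* Adding (6) and (8) cancels $b$ and leaves
$$(1-\gamma)(a+c)\le34\eta+2\varrho\sqrt a .$$
Equivalently, $(\sqrt a-H\varrho)^2+c\le H^2\varrho^2+34H\eta$. Hence
$$\sqrt c\le H\varrho+6\sqrt{H\eta},\qquad\sqrt a\le2H\varrho+6\sqrt{H\eta}. \tag{9}$$
By convexity, $\mathbb E\|\bar q-f\|_\nu^2\le c$. So
$$\big(\mathbb E\|\bar q-q_\pi\|_\nu^2\big)^{1/2}\le\|\xi\|_\nu+H\varrho+6\sqrt{H\eta}. \tag{10}$$
Finally, $\varrho\le(1+\gamma)\|\xi\|_\infty$ and $1+(1+\gamma)H=2H$. Taking the infimum over $f$ completes the proof. ∎

### A.7 Proof of Proposition 1

Round $j$ uses at most $L+W_j+1$ steps, so the bound on $\mathbb ET$ follows from Theorem 1.

We bound the terms of (10) differently. Both $\nu$ and every row of $P_\pi$ are at most $C\,d$ entrywise. Hence $\|\xi\|_\nu\le\sqrt C\|\xi\|_d$ and $d(\chi)\le4C\|\xi\|_d^2$. Also $\chi\le16B^2$. The accepted pairs occur at distinct times before $T$, so Lemma 3 gives
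$$n\varrho^2\le\mathbb E\sum_{t<T}\chi(Y_t)\le4C\|\xi\|_d^2\,\mathbb ET+64B^2t_{\rm mix}.$$
Substitute this into (10), use $T\ge n$, and take the infimum over $f$. ∎

### A.8 Proof of Theorem 4

Let $d_*(s)=(1-\gamma)d_\mu(s)m_{\pi^*}(s)$. Since $d_\mu$ is stationary, $d_*$ is a mixture of the distributions $p(\cdot|y)$. Therefore $d_*(s)\le C\min_ad(s,a)\le Cd_\mu(s)/|\mathcal A|$, which gives $C_*\le C$.

The performance difference identity (Kakade & Langford, 2002) states that
$$J(\pi^*)-J(\pi_k)=H\sum_{s,a}d_*(s)\big(\pi^*(a|s)-\pi_k(a|s)\big)q_{\pi_k}(s,a).$$
For every policy $\pi'$ we have $d_*(s)\pi'(a|s)\le C_*\nu(s,a)$, where $\nu(s,a)=d_\mu(s)/|\mathcal A|$. So replacing $q_{\pi_k}$ by $\bar q_k$ changes the right-hand side by at most $2H\sqrt{C_*}\|\bar q_k-q_{\pi_k}\|_\nu$. Theorem 3, applied conditionally on the earlier runs, bounds the expectation of this change by
$$2H\sqrt{C_*}\Big(2H\,\mathbb E\varepsilon(\pi_k)+6B\sqrt{\kappa H}\,n^{-1/4}\Big).$$

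At each state, the actor runs exponential weights on gains in $[-B,B]$. Hence, for every $s$,
$$\sum_{k=1}^N\sum_a\big(\pi^*(a|s)-\pi_k(a|s)\big)\bar q_k(s,a)\le B\sqrt{2N\ln|\mathcal A|}.$$
Averaging over $k$ and over $s\sim d_*$ gives the result. ∎

### A.9 Proof of Theorem 5

*Step 1: smoothness.* Write $q_\theta=q_{\pi_\theta}$ and $P=P_{\pi_\theta}$. Let $\partial$ denote the derivative along a unit vector $v$. As operators in the sup norm, $\partial P$ and $\partial^2P$ have norm at most $G$, and $(I-\gamma P)^{-1}$ has norm at most $H$. Differentiating the Bellman equation gives
$$\partial q_\theta=\gamma(I-\gamma P)^{-1}(\partial P)q_\theta,$$
$$\partial^2q_\theta=\gamma(I-\gamma P)^{-1}\big((\partial^2P)q_\theta+2(\partial P)\partial q_\theta\big).$$
Thus $\|\partial q_\theta\|_\infty\le GH^2$ and $\|\partial^2q_\theta\|_\infty\le3G^2H^3$. The product rule then gives $\|\nabla J\|\le2GH^2$ and $\|\nabla^2J\|\le6G^2H^3$. Also $\|\Delta_k\|\le GHB$.

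*Step 2: the requests can replace the emphasis.* Consider one run with parameter $\theta$, length $n$ and output $\Delta$. All expectations are conditional on the earlier runs. Define
$$\phi(s)=\sum_a\partial\pi_\theta(a|s)q_\theta(s,a),\qquad\psi(s,a)=\phi(s)+\partial q_\theta(s,a).$$
Then $|\psi|\le2GH^2$, $\partial q_\theta=\gamma P\psi$, and $\partial J=\nu(\psi)$. Lemma 4(b) gives
$$\big|\mathbb E\psi(U_{j+1})-\mathbb E\,\partial q_\theta(Z_j)-(1-\gamma)\partial J\big|\le4GH^2/n .$$
Average over $j$ and shift the index of $U$ to obtain
$$\Big|\frac1n\sum_j\mathbb E\phi(s_j)-(1-\gamma)\partial J\Big|\le\frac{8GH^2}n+\Big|\frac1n\sum_j\mathbb E\big[\partial q_\theta(Z_j)-\partial q_\theta(U_j)\big]\Big|. \tag{11}$$

For any $h>0$, Taylor's theorem shows that $\partial q_\theta$ is uniformly within $\frac32G^2H^3h$ of $(q_{\theta+hv}-q_\theta)/h$. Inequality (3) holds for all of $\mathcal F$ simultaneously. So (5) holds, with $\bar\varepsilon$ in place of $\varepsilon(\pi)$, for both $q_\theta$ and $q_{\theta+hv}$. With $\varepsilon_n\doteq\bar\varepsilon+2B\kappa/\sqrt n$, the last term of (11) is therefore at most
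$$\inf_{h>0}\Big(\frac{4\varepsilon_n}h+3G^2H^3h\Big)\le7GH^{3/2}\sqrt{\varepsilon_n}. \tag{12}$$

*Step 3: the critic can replace the action value.* For every real $t$,
$$0\le\pi_{\theta+tv}(a|s)\le\pi_\theta(a|s)+t\,\partial\pi_\theta(a|s)+\tfrac12t^2G\mu(a|s).$$
The discriminant of this quadratic is nonpositive, so $(\partial\pi_\theta)^2\le2G\mu\pi_\theta$. By Cauchy–Schwarz,
$$\Big(\sum_a\partial\pi_\theta(a|s)\,(q_{j-1}-q_\theta)(s,a)\Big)^2\le2G\sum_a\pi_\theta(a|s)\,(q_{j-1}-q_\theta)^2(s,a).$$
Given $s_j$ and $q_{j-1}$, the action of $U_j$ has law $\pi_\theta(\cdot|s_j)$. At $s=s_j$, the right-hand side thus has expectation $2G\,\mathbb E(q_{j-1}-q_\theta)^2(U_j)$. By (7), (9) and the triangle inequality, followed by the infimum over $f$,
$$\Big(\frac1n\sum_j\mathbb E(q_{j-1}-q_\theta)^2(U_j)\Big)^{1/2}\le4H\bar\varepsilon+11B\sqrt{\kappa H}\,n^{-1/4}.$$
Combine this with (11) and (12), multiply by $H$, and take the supremum over $v$. We obtain
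$$\|\mathbb E\Delta-\nabla J(\theta)\|\le b_n\doteq7GH^{5/2}\sqrt{\varepsilon_n}+6GH^2\bar\varepsilon+\frac{16GB\sqrt{\kappa H^3}}{n^{1/4}}+\frac{8GH^3}n .$$
As $n\to\infty$, $b_n$ tends to the bound in the theorem, which we call $b_\infty$.

*Step 4: ascent.* Let $z_k=\|\nabla J(\theta_k)\|$. Steps 1–3 give
$$J(\theta_{k+1})\ge J(\theta_k)+\beta_kz_k(z_k-b_{n_k})+\beta_kM_k-3G^2H^3(GHB)^2\beta_k^2 .$$
Here $M_k$ is the inner product of $\nabla J(\theta_k)$ with the conditionally centered $\Delta_k$, so it is a bounded martingale difference. The series $\sum_k\beta_kM_k$ converges almost surely because $\sum_k\beta_k^2<\infty$. Since $J$ is bounded, the partial sums of $\beta_kz_k(z_k-b_{n_k})$ are almost surely bounded above.

Suppose $\liminf_kz_k>b_\infty$. Then the terms eventually exceed a positive multiple of $\beta_k$, which contradicts $\sum_k\beta_k=\infty$. This proves the first claim.

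If $\bar\varepsilon=0$, then $b_n^2=O(n^{-1/2})$, so the extra condition gives $\sum_k\beta_kb_{n_k}^2<\infty$. Since $z(z-b)\ge(z^2-b^2)/2$, it follows that $\sum_k\beta_kz_k^2<\infty$ almost surely. By Step 1, $|z_{k+1}-z_k|\le c_0\beta_k$ for a constant $c_0$. Therefore
$$|z_{k+1}^3-z_k^3|\le6c_0\beta_kz_k^2+6c_0^3\beta_k^3,$$
which is summable. So $z_k$ converges. Its limit is zero because $\sum_k\beta_k=\infty$ and $\sum_k\beta_kz_k^2<\infty$. ∎
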